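\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{On divergence tests under composite likelihood with more parameters than observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite likelihood is meant for long vectors of dependent responses, where the number $p$ of parameters may exceed the sample size $n$. The weighted chi-squared null law of composite divergence test statistics is known for fixed $p$ and a fixed number $r$ of restrictions. Here both may grow, the restrictions may be nonlinear, and no independence or mixing is assumed among the components. The growth conditions are stated through effective dimensions. For regular pairwise likelihoods with bounded scores, the classical law persists when $p=o(n)$. After centring at an observed sandwich trace it persists when $p=o(n\sqrt r)$, which allows up to $o(n^2)$ parameters, and a sign-flip test has asymptotically exact level throughout this range. Examples show that in neither of the general growth conditions can $o$ be replaced by $O$.
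\end{abstract}

\noindent\underline{\textbf{AMS Subject Classification}}\textbf{:} 62F05, 62H15, 62E20, 62B10.

\section{Introduction}

Likelihood tests require a joint density that can be evaluated, and for a long vector of dependent responses such a density is seldom available. Composite likelihood, which goes back to Besag (1974) and Lindsay (1988), replaces it by a weighted product of low-dimensional marginal or conditional densities; see Varin et al.\ (2011) for a survey. The sensitivity and variability matrices then differ, and statistics of likelihood ratio type converge to weighted sums of chi-squared variables (Kent, 1982; Pace et al., 2011).

A second way to test a hypothesis is to measure the divergence between the unrestricted and the restricted fitted models (Pardo, 2006). Mart\'{\i}n, Pardo and Zografos (2016) carried this method over to composite likelihood. Their main theorem gives a weighted chi-squared limit for the composite $\phi$-divergence statistic under $r$ smooth restrictions on $p$ parameters. Castilla et al.\ (2018, 2021) developed robust tests of Wald and Rao type, and Ghosh et al.\ (2026) use componentwise divergences for estimation. The limit theory of these tests keeps $p$ and $r$ fixed. Yet a pairwise model for fifty items with unstructured association has more than twelve hundred parameters.

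Growing dimension has been studied in related problems. Portnoy (1988) justified the likelihood ratio test in exponential families for $p=o(n^{2/3})$, Anastasiou and Reinert (2020) gave dimension-dependent error bounds, and He et al.\ (2021) located the breakdown of Wilks' theorem in several normal models. Independent strata with their own parameters are treated by Sartori (2003), Hahn and Newey (2004) and, with many restrictions in linear regression, by Pesaran and Yamagata (2008). The work closest to ours concerns squared norms of sample means. Bai and Saranadasa (1996) and Chen and Qin (2010) removed the diagonal of the quadratic form. Xu et al.\ (2019) and Fang and Koike (2024) compared such forms with their Gaussian counterparts, and Wang and Xu (2022) calibrated them by random signs. We borrow these three ideas. They are not sufficient for a divergence between nonlinear estimators, because once $p$ is of order $n$ the cubic terms of the statistic can fluctuate as much as the quadratic one.

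The aim of this paper is to extend the theorem of Mart\'{\i}n et al.\ (2016) up to that point and beyond it. The main step is to show that the non-negligible part of the cubic terms is reproduced by the trace of the observed sandwich matrix, and so cancels when this trace is subtracted. We are not aware of an earlier result of this kind for general composite likelihoods. Section \ref{S2} sets out the notation. Section \ref{S3} studies the restricted and unrestricted estimators, and Section \ref{S4} contains the main theorems. Their conditions are verified for pairwise likelihood in Section \ref{S5}, and Section \ref{S6} shows by examples that the growth conditions are sharp. The proofs of the general results are collected in the Appendix.

\section{Composite likelihood and divergence statistics}\label{S2}

Let $Y_1,\dots,Y_n$ be independent copies of a random $m$-vector $Y$. Apart from three constants $d$, $L\ge1$ and $q\ge4$, every object below may depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|X\|_q=(E|X|^q)^{1/q}$, and $\preceq$ for the usual order of symmetric matrices. The letter $C$ denotes constants that depend only on $d$, $L$ and $q$.

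The composite log-density is
\[
c\ell(\theta,y)=\log\CL(\theta,y)=\sum_{k=1}^K w_k\,\ell_k(B_k\theta,y),\qquad \theta\in\mathbb R^p,
\]
where the $B_k$ are known $d\times p$ matrices. Typically $B_k\theta$ lists the few parameters that enter the $k$th marginal or conditional density. The null hypothesis is
\[
H_0:\ g(\theta)=0,\qquad g_j(\theta)=w_{K+j}\,\gamma_j(B_{K+j}\theta),\quad j=1,\dots,r,
\]
with $1\le r\le p$ and further $d\times p$ matrices $B_{K+j}$. The scale factors $w_{K+j}$ may be chosen freely and affect none of the tests. Put $N=K+r$. After a common rescaling we assume $w_k\ge1$ for all $k\le N$.

Let $\widehat\theta$ and $\widetilde\theta$ be the unrestricted and restricted maximum composite likelihood estimators. We study
\begin{equation}\label{T}
T_n=2nD(\widehat\theta,\widetilde\theta),\qquad D(\theta,\theta')=\sum_{k=1}^K w_kD_k(B_k\theta,B_k\theta'),
\end{equation}
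where $D_k\ge0$ and $D_k(t,t)=0$. This form covers the following cases.
\begin{enumerate}
\item[(a)] For fixed $p$, treat the whole composite log-density as one component, with $d=p$ and all $B_k=I_p$. Then $g$ is arbitrary, and \eqref{T} includes the statistic of Mart\'{\i}n et al.\ (2016),
\[
T_{\phi,n}=\frac{2n}{\phi''(1)}\int\CL(\widetilde\theta,y)\,\phi\bigg(\frac{\CL(\widehat\theta,y)}{\CL(\widetilde\theta,y)}\bigg)dy,
\]
where $\phi$ is convex, $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$.
\item[(b)] If $\CL$ is the product of the marginal densities of any number of blocks that partition $Y$, the Kullback--Leibler and R\'enyi divergences between composite densities are additive over the blocks, and so have the form \eqref{T}.
\item[(c)] For arbitrary marginal components, $D_k$ may be the $\phi$-divergence between the $k$th component densities, divided by $\phi''(1)$. No $m$-dimensional integral is then needed. The Cressie--Read formula used in the simulations of Mart\'{\i}n et al.\ (2016) is of this type.
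\end{enumerate}

Throughout, the true value $\theta_0$ satisfies $H_0$. Let $u(y)=\nabla c\ell(\theta_0,y)$ and
\[
H=-E\nabla^2c\ell(\theta_0,Y),\quad J=E\,u(Y)u(Y)^T,\quad G=\frac{\partial g^T}{\partial\theta}(\theta_0),\quad
A(\theta')=\frac{\partial^2D(\theta,\theta')}{\partial\theta\,\partial\theta^T}\bigg|_{\theta=\theta'} .
\]
Write $A=A(\theta_0)$, $\Omega=\sum_{k\le N}w_kB_k^TB_k$ and $\Omega_0=\diag(w_{K+1},\dots,w_N)$. In cases (b) and (c), with regular and correctly specified components, $A=H$. We assume the following.
\begin{enumerate}
\item[(C1)] $Eu(Y)=0$ and $N=o(n^{q/4})$. The functions $\ell_k(\cdot,y)$, $\gamma_j$ and $D_k$ are four times continuously differentiable when their arguments are within $1/L$ of the true values. There, the derivatives of orders one to four of $\gamma_j$ and $D_k$ are bounded by $L$, and those of $\ell_k(\cdot,y)$ by a function $\Psi_k(y)$ with $\|\Psi_k(Y)\|_q\le L$.
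\item[(C2)] $\Omega$ is positive definite, $H\succeq\Omega/L$, $A\succeq\Omega/L$ and $G^TH^{-1}G\succeq\Omega_0/L$.
\end{enumerate}
Condition (C2) is the uniform version of the usual rank assumptions. It does not involve $J$, which may be singular or have very large eigenvalues.

\section{Restricted and unrestricted maximum composite likelihood estimators}\label{S3}

We treat the two estimators and the Lagrange multiplier together. For $x=(\theta,\theta',\lambda)\in\mathbb R^{2p+r}$ let
\[
F(x,y)=c\ell(\theta,y)+c\ell(\theta',y)+\lambda^Tg(\theta').
\]
The likelihood equations for $\widehat x=(\widehat\theta,\widetilde\theta,\widetilde\lambda)$ are $\sum_i\nabla F(\widehat x,Y_i)=0$, and the true value is $x_0=(\theta_0,\theta_0,0)$. Define the blocks and the norms of $x$ by
\[
x_k=\cB_kx=(B_k\theta,B_k\theta',\lambda_{k-K}),\qquad \|x\|^2=\sum_{k\le N}w_k|x_k|^2,\qquad |x|_\infty=\max_{k\le N}|x_k|,
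\]
where $\lambda_{k-K}=0$ for $k\le K$. We call $\widehat x$ a \emph{consistent solution} if it solves the equations with probability tending to one and $|\widehat x-x_0|_\infty=o_P(1)$.

Put $\Xi=(G^TH^{-1}G)^{-1}$, $Q=-H^{-1}G\Xi$ and $P=H^{-1}+QG^TH^{-1}$. Then
\[
M=-E\nabla^2F(x_0,Y)=\begin{pmatrix}H&0&0\\0&H&-G\\0&-G^T&0\end{pmatrix},\qquad
M^{-1}=\begin{pmatrix}H^{-1}&0&0\\0&P&Q\\0&Q^T&-\Xi\end{pmatrix}.
\]
We shall use the influence function $\zeta$ of $\widehat x$, the influence function $\Delta$ of $\widehat\theta-\widetilde\theta$, and an adjoint function $\xi$:
\[
\zeta=(H^{-1}u,\,Pu,\,Q^Tu),\qquad \Delta=(H^{-1}-P)u,\qquad \xi=M^{-1}(A\Delta,-A\Delta,0).
\]
The last condition concerns one block at a time.
\begin{enumerate}
\item[(C3)] $s_k:=\|\zeta_k(Y)\|_q+\|\xi_k(Y)\|_q\le L$ for every $k\le N$.
\end{enumerate}
When $A=H$ we have $\xi=(\Delta,0,-Q^Tu)$, so that (C3) only asks for bounded moments of the blocks of $\zeta$. The effective numbers of parameters and of restrictions are
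\[
p_*=\sum_{k\le N}w_ks_k^2,\qquad r_*=\sum_{k\le K}w_k\|B_k\Delta(Y)\|_q^2\le 2p_* .
\]
If the $q$-norms here are comparable with the $2$-norms, then $p_*$ is of the order of $\tr(JH^{-1})$, the effective number of parameters of Varin and Vidoni (2005). Finally, for $b=(b_k)_{k\le N}$ with $b_k\in\mathbb R^{2d+1}$, let
\[
Rb=M^{-1}\sum_{k\le N}w_k\cB_k^Tb_k .
\]

\begin{theorem}\label{Th1}
Under {\rm(C1)--(C3)}, every consistent solution satisfies
\[
\Big\|\widehat x-x_0-\frac1n\sum_{i=1}^n\zeta(Y_i)\Big\|=O_P\Big(\frac{\sqrt{p_*}}{n}\Big).
\]
With probability tending to one, any two consistent solutions agree, and $\widehat\theta$ and $\widetilde\theta$ are local maximizers in their respective problems. A consistent solution exists if $p_*=o(n^2)$, and also if
\begin{equation}\label{stab}
|Rb|_\infty\le L\max_k|b_k|\quad\text{for all }b .
\end{equation}
\end{theorem}

The proof is in Section \ref{ApB} of the Appendix. From now on $\widehat x$ is a consistent solution.

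\section{Composite null hypothesis in growing dimension}\label{S4}

Let $\beta_1\ge\dots\ge\beta_r\ge0$ be the $r$ largest eigenvalues of
\begin{equation}\label{weights}
A\,\mathrm{Var}\,\Delta(Y)=A\,QG^TH^{-1}JH^{-1}GQ^T ;
\end{equation}
the others vanish. Put
\[
\tau=\sum_j\beta_j,\qquad \sigma=\Big(\sum_j\beta_j^2\Big)^{1/2},\qquad h(y,y')=\Delta(y)^TA\,\Delta(y'),
\]
and suppose that $\sigma>0$. Below, $Z_1,\dots,Z_r$ are independent standard normal variables. The first result gives the range in which the classical approximation holds unchanged.

\begin{theorem}\label{Th2}
Assume {\rm(C1)--(C3)} and $p_*r_*=o(n\sigma^2)$. Then
\[
\sup_t\Big|\Pr(T_n\le t)-\Pr\Big(\sum_{j=1}^r\beta_jZ_j^2\le t\Big)\Big|\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
In a fixed model the growth condition is automatic. By case (a) we recover the weighted chi-squared limit of Mart\'{\i}n et al.\ (2016), at the cost of one more derivative and fourth moments. The matrix printed in their theorem needs a correction. It has the factors $QG^T$ and $GQ^T$ of \eqref{weights} interchanged, and it has $J$ in place of $A=\int uu^T\CL(\theta_0,y)\,dy$. In their four-dimensional normal example $A=H\ne J$ for $\rho\neq0$. The scores for $\rho$ of the two blocks have variance $(1+\rho^2)/(1-\rho^2)^2$ and covariance $8\rho^2/(1+\rho)^4$, so the weight is
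\[
\beta_1=1+\frac{8\rho^2(1-\rho)^2}{(1+\rho)^2(1+\rho^2)} .
\]
A nominal $5\%$ test based on $\chi_1^2$ thus has limiting level $0.064$ at $\rho=-0.1$ and $0.066$ at $\rho=0.2$, in agreement with their simulations.
\end{remark}

To go further we use the empirical influence values, that is, the infinitesimal jackknife of Jaeckel (1972):
\[
\widehat\zeta^{\,i}=\widehat M^{-1}\nabla F(\widehat x,Y_i),\qquad \widehat M=-\frac1n\sum_{i=1}^n\nabla^2F(\widehat x,Y_i).
\]
Let $\widehat\Delta^i$ be the $\theta$ part of $\widehat\zeta^{\,i}$ minus its $\theta'$ part, and define
\[
\widehat h_{ij}=(\widehat\Delta^i)^TA(\widetilde\theta)\widehat\Delta^j,\qquad
\widehat\tau=\frac1n\sum_i\widehat h_{ii},\qquad
T_n^*=\frac1n\sum_{i,j}\varepsilon_i\varepsilon_j\widehat h_{ij}.
\]
Here the $\varepsilon_i$ are independent symmetric signs, independent of the data. The quantity $\widehat\tau$ is the trace of an observed version of \eqref{weights}, and $T_n^*$ can be simulated without refitting the model. We write $\Pr^*$ for probability given the data. The following is the main result.

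\begin{theorem}\label{Th3}
Assume {\rm(C1)--(C3)}, $p_*=o(n\sigma)$, and the Lindeberg condition
\begin{equation}\label{Lind}
E\big[h(Y,Y)\,1\{h(Y,Y)>\eta n\sigma\}\big]=o(\sigma)\quad\text{for every }\eta>0 .
\end{equation}
Let $\Phi_n$ be the distribution function of $\sum_j\beta_j(Z_j^2-1)$. Then $\widehat M$ is invertible with probability tending to one, and
\begin{gather}
\sup_t\big|\Pr(T_n-\widehat\tau\le t)-\Phi_n(t)\big|\longrightarrow0,\label{main}\\
\sup_t\big|{\Pr}^*(T_n^*-\widehat\tau\le t)-\Phi_n(t)\big|\overset{P}{\longrightarrow}0 .\label{boot}
\end{gather}
For $0<\alpha<1$, the test that rejects when $\Pr^*(T_n^*\ge T_n)\le\alpha$ has limiting level $\alpha$.
\end{theorem}

Theorems \ref{Th2} and \ref{Th3} are proved in Sections \ref{ApC} and \ref{ApD} of the Appendix.

\begin{remark}\label{RemL}
If $p_*\asymp p$, $r_*\asymp r$ and the $\beta_j$ are of order one, the two growth conditions read $p=o(n)$ and $p=o(n\sqrt r)$. Condition \eqref{Lind} prevents one observation from dominating the statistic. Minkowski's inequality gives
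\begin{equation}\label{hmom}
\sigma\le\tau=Eh(Y,Y)\le\|h(Y,Y)\|_{q/2}\le Cr_* ,
\end{equation}
so by Markov's inequality \eqref{Lind} holds if $n^{2/q}r_*=o(n\sigma)$. Also $h(y,y)\le Cu^TH^{-1}u\le C\sum_{k\le K}w_k|\nabla\ell_k(B_k\theta_0,y)|^2$. Hence \eqref{Lind} holds as well if the component scores are uniformly bounded and $\sum_{k\le K}w_k=o(n\sigma)$.
\end{remark}

In case (b) the theorems apply directly to the Kullback--Leibler and R\'enyi statistics. The next result transfers them to $T_{\phi,n}$ for a general $\phi$.

\begin{proposition}\label{Prop}
In case {\rm(b)}, let the block densities $f_k(t,\cdot)$ have supports not depending on $t$. Suppose that for each real $c$ there is a constant $C_c$ such that $|\int f_k(t,y)^cf_k(t',y)^{1-c}dy-1|\le C_c|t-t'|^2$ for all $k$ and all $t,t'$ within $1/C_c$ of $B_k\theta_0$. Let $\phi\in C^4(0,\infty)$ be fixed, with derivatives up to order four bounded by a polynomial in $x$ and $1/x$. Let $T_n$ be the corresponding statistic of type {\rm(c)}. If {\rm(C1)--(C3)} hold and $p_*+\tau^2=o(n\sigma)$, then $T_{\phi,n}-T_n=o_P(\sigma)$, and $T_{\phi,n}$ may replace $T_n$ in Theorems \ref{Th2} and \ref{Th3}.
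\end{proposition}

The proof is in Section \ref{ApE}. The condition on $\tau$ cannot be omitted. For $r$ independent normal means with unit variances and Pearson's $\phi$, we have $T_n\sim\chi^2_r$ and $T_{\phi,n}=n(e^{T_n/n}-1)\ge T_n+T_n^2/(2n)$. The additive statistics are therefore preferable when there are many restrictions.

\section{Pairwise likelihood}\label{S5}

Suppose that the density of the coordinates $a<b$ of $Y$ depends on marginal parameters $\alpha_a,\alpha_b$ of bounded dimension and on a scalar association parameter $\rho_{ab}$. We use all $K=\binom m2$ pairs, so that $p\asymp m^2$, and take $B_{ab}\theta=(\alpha_a,\alpha_b,\rho_{ab})$. The hypothesis is that
\[
\rho_{ab}-\varrho_{ab}(\alpha_a,\alpha_b)=0
\]
for an arbitrary set of $r$ pairs, with known functions $\varrho_{ab}$. All the $w_k$ equal one.

\begin{corollary}\label{Cor}
Assume {\rm(C1)}. Suppose that, at the true value, $-E\nabla^2\ell_k$ and the Hessian of $D_k$ in its first argument have eigenvalues at least $1/L$ for every pair. Suppose also that $\tr(G^TH^{-1}JH^{-1}G)\ge r/L$. Then {\rm(C2)}, {\rm(C3)} and \eqref{stab} hold with a larger constant, and
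\[
p_*\le Cp,\qquad r_*\le Cr,\qquad \sigma\ge\sqrt r/C .
\]
In particular, Theorem \ref{Th2} applies if $p=o(n)$. Theorem \ref{Th3} applies if $p=o(n\sqrt r)$ and either the component scores are uniformly bounded or $r=o(n^{2-4/q})$.
\end{corollary}

The proof is in Section \ref{ApF}. The trace condition says that the asymptotic variances of the $\sqrt n\,g_j(\widehat\theta)$ are bounded below on average.

For instance, take $m$ binary items with bivariate probit margins, bounded thresholds and correlations bounded away from $\pm1$. Each $2\times2$ table is then saturated and $\widehat\rho_{ab}$ is its tetrachoric correlation, so all the assumptions hold for a statistic of type (c) with smooth $\phi$. The sign-flip test of a fully specified correlation matrix is therefore valid for $m=o(n)$, that is, with $o(n^2)$ parameters, whatever the joint law beyond the bivariate margins.

\section{Examples}\label{S6}

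The first example shows that the growth condition of Theorem \ref{Th2} is sharp, and explains the role of $\widehat\tau$.

\begin{example}
With probability $1/2$ let $Y=0\in\mathbb R^p$, and otherwise let its coordinates be independent symmetric signs. The $k$th component gives probabilities $1/2$ and $(1\pm\theta_k)/4$ to the values $0$ and $\pm1$ of the $k$th coordinate. We test $\theta=0$ with the Pearson statistic of type (c). Here $H=J=A=I_p/2$, every $\beta_j$ equals one, and $p_*\asymp r_*\asymp p=\sigma^2$. Conditions (C1)--(C3) hold if $p$ grows at most polynomially. Let $n_1$ be the number of nonzero observations. Then
\[
\widehat\theta=\frac1{n_1}\sum_iY_i,\qquad T_n=\frac n{2n_1}\sum_kn_1\widehat\theta_k^2,\qquad \widehat\tau=\frac n{2n_1}\sum_k(1-\widehat\theta_k^2).
\]
Given $n_1$, the variables $n_1\widehat\theta_k^2$ are independent, with mean $1$, variance $2-2/n_1$ and bounded fourth moments. Also $\sqrt n\{n/(2n_1)-1\}$ is asymptotically standard normal. So if $p/n\to c>0$, then $(T_n-p)/\sqrt{2p}$ converges to a centred normal law with variance $1+c/2$, and the $\chi_p^2$ approximation fails.

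In contrast, Theorem \ref{Th3} applies for all $p=o(n^2)$, and $\widehat\tau$ visibly carries the factor $n/(2n_1)$ responsible for the failure. The diagonal of the limiting quadratic form is $n^{-1}\sum_ih(Y_i,Y_i)=2n_1p/n$. Subtracting it, as one does for sample means, would double the unwanted fluctuation.
\end{example}

The second example, a grouped version of the problem of Neyman and Scott (1948), shows that the growth condition of Theorem \ref{Th3} is sharp for every sequence $r=o(n^2)$.

\begin{example}
Fix $c>0$. Let $Y$ consist of $r$ groups of $k_0=\lceil cn/\sqrt r\rceil$ normal variables, all independent. Each variable is a component and has its own unknown mean. Those in group $j$ share a variance $\varsigma_j$. We test $\varsigma_1=\dots=\varsigma_r=1$ with the Kullback--Leibler statistic, taking $w_{K+j}=k_0$. The matrices $H=J=A$ are diagonal, with entries $1$ and $k_0/2$. Conditions (C1)--(C3) hold with $q=8$, every $\beta_j$ equals one, and $p_*\asymp p\sim cn\sigma$. The variable $h(Y,Y)$ has mean $r=o(n\sigma)$ and variance $O(r)$, so \eqref{Lind} holds.

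Let $S_{ij}$ be the average squared residual of observation $i$ over group $j$. Then $\widehat\varsigma_j=n^{-1}\sum_iS_{ij}$, $nk_0\widehat\varsigma_j\sim\chi^2_{k_0(n-1)}$, and
\[
T_n=nk_0\sum_j(\widehat\varsigma_j-1-\log\widehat\varsigma_j),\qquad
\widehat\tau=\frac{k_0}{2n}\sum_j\sum_i(S_{ij}-\widehat\varsigma_j)^2 .
\]
The inequalities $E\log(\chi_f^2/f)\le-1/f$ and $-\log(1-1/n)\ge 1/n+1/(2n^2)$ give $ET_n\ge r+rk_0/(2n)$. Since $\mathrm{Var}\,S_{ij}\le2/k_0$, we have $E\widehat\tau\le r$. The contributions of the groups are independent, and they have bounded second moments because $0\le x-1-\log x\le(x-1)^2/x$ and $k_0=O(n)$. Thus $(T_n-\widehat\tau)/\sigma$ has bounded variance and mean at least $c/2$. If \eqref{main} held, this sequence would be tight, hence bounded in $L^2$, and its mean would tend to zero. So \eqref{main} fails.
\end{example}

At $p\asymp n^2$ no other choice of weights, location or scale can help. The reason is the Poisson regime of Pearson's statistic (see Rempa{\l}a and Weso{\l}owski, 2016).

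\begin{example}
Let the $p=2^l-1$ coordinates of $Y$ be the products over the nonempty subsets of $l$ independent symmetric signs. Use the univariate margins as components and test that all means vanish. The Pearson statistic of type (c) is $T_n=n|\bar Y|^2$, and $\widehat\tau=p-T_n/n$. If $p/n^2\to c>0$ along a subsequence, the observations are all distinct with limiting probability $e^{-1/(2c)}$. In that case $Y_i^TY_j=-1$ for $i\ne j$, so $T_n=p-n+1$. Hence no continuous distribution function approximates that of $T_n$ or of $T_n-\widehat\tau$ uniformly.
\end{example}

\section{Conclusions}

The weighted chi-squared law of composite divergence statistics does not require a small number of parameters, as long as each component and each restriction involves few of them. With the true weights it holds for $p_*r_*=o(n\sigma^2)$. After centring at the observed trace it holds, under a Lindeberg condition, for $p_*=o(n\sigma)$, and random signs provide the critical value. Both ranges are sharp over the class of models considered, although particular models may allow more.

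The results concern the null distribution and consistent solutions of the likelihood equations; power has not been studied here. For overlapping components in growing dimension we have treated the componentwise divergence. The $m$-dimensional integral $T_{\phi,n}$ is covered in that situation only for fixed dimension.

\section{Appendix}

\subsection{Notation and preliminary bounds}\label{ApA}

Translate the parameter so that $x_0=0$. An \emph{array} is a family $b=(b_k)_{k\le N}$ of vectors of bounded dimension. We put $\ip b{b'}=\sum_kw_kb_k^Tb_k'$, and identify $x$ with the array $(x_k)$. Note that $|b|_\infty\le\|b\|$. Families of matrices act on arrays block by block. For $x_k=(t,t',l)$ put
\[
x_k^\circ=t-t',\qquad x_k^\flat=(t',t',l),
\]
and let $\delta=\zeta^\circ$, so that $\delta_k=B_k\Delta$. We write $\zeta^i,\xi^i,\delta^i$ for the values at $Y_i$, $h_{ij}=h(Y_i,Y_j)$, and a bar for the sample average. The functions $\zeta$, $\xi$ and $\delta$ are centred.

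We have $\|x\|^2=x^T\Omega_1x$ with $\Omega_1=\diag(\Omega,\Omega,\Omega_0)$. By (C2),
\[
0\preceq P\preceq H^{-1}\preceq L\Omega^{-1},\qquad \Xi\preceq L\Omega_0^{-1},\qquad Q^T\Omega Q\preceq LQ^THQ=L\Xi .
\]
So each block of $\Omega_1^{1/2}M^{-1}\Omega_1^{1/2}$ has operator norm at most $L$, and the whole matrix has norm at most $2L$. By Cauchy--Schwarz, $|\Omega_1^{-1/2}\sum_kw_k\cB_k^Tb_k|\le\|b\|$. Therefore
\begin{equation}\label{Rn}
\|Rb\|\le2L\|b\| .
\end{equation}
Let $X=A^{1/2}\Delta$. Then $h(y,y')=X(y)^TX(y')$, and the nonzero eigenvalues of $\mathrm{Var}\,X(Y)$ are the nonzero $\beta_j$. Since $\Omega/L\preceq A\preceq C\Omega$, the arrays $\delta$ and $\xi$ are images of $X$ under nonrandom linear maps of norm at most $C$. As $\beta_1\le\sigma$, for nonrandom arrays $b$ we get
\begin{equation}\label{var}
E\ip\delta b^2\le C\sigma\|b\|^2,\qquad E\ip\xi b^2\le C\sigma\|b\|^2,\qquad E\|\delta\|^2+E\|\xi\|^2\le C\tau .
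\end{equation}

The function $D_k$ and its gradient vanish on the diagonal. By Taylor's formula with integral remainder, $2D_k=(x_k^\circ)^T\Gamma_k(x_k)x_k^\circ$, where
\[
\Gamma_k(t,t',l)=2\int_0^1(1-s)\,\partial_1^2D_k\big(t'+s(t-t'),t'\big)\,ds .
\]
Set $\Gamma_k=0$ for $k>K$. These symmetric matrices and their first two derivatives are bounded by $C$. Write $\Gamma_k^0$ and $\dot\Gamma_k$ for the value and the derivative at $0$. Then $A=\sum_kw_kB_k^T\Gamma_k^0B_k$, so $\ip{\Gamma^0\delta}{x^\circ}=\Delta^TA(\theta-\theta')=\xi^TMx$. Taking $x=Rb$ gives
\begin{equation}\label{adj}
\ip{\Gamma^0\delta}{(Rb)^\circ}=\ip\xi b .
\end{equation}

Next, $F(x,y)=\sum_{k\le N}w_kF_k(x_k,y)$, where $F_k=\ell_k(t,y)+\ell_k(t',y)$ for $k\le K$ and $F_{K+j}=l\gamma_j(t')$. Let $\psi_k(\cdot,y)$ be the gradient of $F_k$, and let $\dot\psi_k(y)$ and $\ddot\psi_k(y)$ be its first two derivatives at $0$. Putting $\Psi_k=1$ for $k>K$, the first three derivatives of $\psi_k$ are bounded by $C\Psi_k(y)$ on the ball of radius $1/L$. By construction,
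\begin{equation}\label{Rid}
R\psi(x,y)=M^{-1}\nabla F(x,y),\qquad R\psi(0,y)=\zeta(y),\qquad R\big((E\dot\psi)x\big)=-x .
\end{equation}
Define
\begin{gather*}
v=\bar\zeta,\qquad U_k=\overline{\dot\psi_k}-E\dot\psi_k,\qquad \Lambda_k=E\ddot\psi_k,\\
a_k=|U_k|+\big|\overline{\ddot\psi_k}-\Lambda_k\big|+|v_k|+|\bar\xi_k|,\qquad z_k^2=\overline{|\zeta_k|^2+|\xi_k|^2}.
\end{gather*}
The Marcinkiewicz--Zygmund inequality gives $\|a_k\|_q\le Cn^{-1/2}$ and $\|v_k\|_q+\|\bar\xi_k\|_q\le Cs_kn^{-1/2}$. Applied with exponent $q/2$, it shows that $\overline{\Psi_k^2}+z_k^2$ exceeds its mean by more than one with probability at most $Cn^{-q/4}$. Since $N=o(n^{q/4})$, we have $\max_ka_k=o_P(1)$, and we may work on an event of probability tending to one on which
\[
\max_ka_k\le1,\qquad \max_k\big(\overline{\Psi_k^2}+z_k^2\big)\le C .
\]
Also $\|z_k\|_4\le s_k$. Taking expectations and using Cauchy--Schwarz, we obtain
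\begin{equation}\label{sums}
\begin{gathered}
\sum_kw_kz_k^2=O_P(p_*),\qquad \sum_kw_k\big(|v_k|^2+a_k^2z_k^2\big)=O_P(p_*/n),\\
\sum_kw_ka_k^2\big(|v_k|^2+|\bar\xi_k|^2\big)=O_P(p_*/n^2).
\end{gathered}
\end{equation}

\subsection{Proof of Theorem \ref{Th1}}\label{ApB}

For $t\in\mathbb R^{2d+1}$ put $\cN_k(t)=\bar\psi_k(t)-\bar\psi_k(0)-(E\dot\psi_k)t$. By \eqref{Rid}, the likelihood equations are equivalent to
\begin{equation}\label{fix}
x=v+R\cN(x).
\end{equation}
We have $\cN_k(0)=0$. For $|t|\le1/L$, Taylor's formula bounds the derivative:
\begin{equation}\label{Nb}
|\dot\cN_k(t)|\le C(a_k+|t|),\qquad |\dot\cN_k(t)-U_k-\Lambda_k[t]|\le C(a_k+|t|)|t| .
\end{equation}
Hence there is a constant $\eta_0>0$ such that, with probability tending to one, $|v|_\infty\le\eta_0/2$ and $|\dot\cN_k(t)|\le1/(4L)$ for all $k$ and $|t|\le\eta_0$. By \eqref{Rn}, the right side of \eqref{fix} is then Lipschitz with constant $1/2$ in the norm $\|\cdot\|$ on the convex set $\{|x|_\infty\le\eta_0\}$. It moves $v$ by
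\[
t_n=\|R\cN(v)\|\le C\Big(\sum_kw_ka_k^2|v_k|^2\Big)^{1/2}=O_P(\sqrt{p_*}/n).
\]
So there is at most one fixed point in this set, and it lies within $2t_n$ of $v$. At that point $\widehat M-M\succeq-\Omega_1/(4L)$. The first two diagonal blocks of $\widehat M$ are therefore positive definite, which is the second-order sufficient condition for both maxima.

If $p_*=o(n^2)$, the ball $\{\|x-v\|\le2t_n\}$ lies in $\{|x|_\infty\le|v|_\infty+2t_n\}$, whose radius is $o_P(1)$, and it is mapped into itself. If \eqref{stab} holds, then by \eqref{Nb} the set $\{|x|_\infty\le2|v|_\infty\}$ is mapped into itself with probability tending to one. In either case the contraction principle gives a consistent solution. \qed

\subsection{Expansions of the statistic and of the observed trace}\label{ApC}

Write $e=\widehat x-v$ and $\nu_n=p_*/n+(\sigma p_*/n)^{1/2}$. By Theorem \ref{Th1}, $\|e\|^2=O_P(p_*/n^2)$, and by consistency $|e|_\infty=o_P(1)$.

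\begin{lemma}\label{L1}
Let $\kappa_{1k},\kappa_{2k},\kappa_{3k}$ be centred real functions of $Y$ with $\|\kappa_{2k}\|_4\le Cs_k$ and $\|\kappa_{3k}\|_4\le C$. Suppose that $\kappa_{1k}$ is a fixed coordinate of $\delta_k$ for all $k$, or a fixed coordinate of $\xi_k$ for all $k$. Then
\begin{equation}\label{lin}
\sum_kw_kc_k\bar\kappa_{1k}=O_P(\nu_n)\quad\text{for nonrandom }|c_k|\le Cs_k,
\end{equation}
and
\[
n\sum_kw_k\bar\kappa_{1k}\bar\kappa_{2k}\bar\kappa_{3k}
=\sum_kw_k\big\{E(\kappa_{1k}\kappa_{2k})\,\bar\kappa_{3k}+E(\kappa_{1k}\kappa_{3k})\,\bar\kappa_{2k}\big\}+O_P(\nu_n).
\]
\end{lemma}

\begin{proof}
By \eqref{var}, the sum in \eqref{lin} has variance at most $C\sigma p_*/n$. For the second statement, dropping the index $k$,
\[
n\bar\kappa_1\bar\kappa_2\bar\kappa_3=\frac1{n^2}\sum_{i,j,l\ \mathrm{distinct}}\kappa_1(Y_i)\kappa_2(Y_j)\kappa_3(Y_l)
+\overline{\kappa_1\kappa_2}\,\bar\kappa_3+\overline{\kappa_1\kappa_3}\,\bar\kappa_2+\overline{\kappa_2\kappa_3}\,\bar\kappa_1-\frac2n\overline{\kappa_1\kappa_2\kappa_3}.
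\]
The last term has $L^1$ norm at most $Cs_k^2/n$. By Cauchy--Schwarz, so has the error made when an average of a product of two functions is replaced by its expectation. The sum $\sum_kw_kE(\kappa_{2k}\kappa_{3k})\bar\kappa_{1k}$ is covered by \eqref{lin}.

There remains the sum over distinct indices, with kernel $\sum_kw_k\kappa_{1k}(y_1)\kappa_{2k}(y_2)\kappa_{3k}(y_3)$. This kernel is centred in each argument, so terms with different index sets are orthogonal. Applying \eqref{var} conditionally on $Y_2$ and $Y_3$, the second moment of this part is at most
\[
\frac6nE\Big(\sum_kw_k\kappa_{1k}(Y_1)\kappa_{2k}(Y_2)\kappa_{3k}(Y_3)\Big)^2
\le\frac{C\sigma}n\sum_kw_kE\kappa_{2k}^2\,E\kappa_{3k}^2\le\frac{C\sigma p_*}n .\qedhere
\]
\end{proof}

Let $E'$ denote expectation over a new observation $Y$, with $U$ and $v$ held fixed. Put $W_n=n^{-1}\sum_{i\ne j}h_{ij}$ and
\[
\mathcal L_n=E'\Big[\ip{\delta(Y)}{\dot\Gamma[v]\delta(Y)}+2\ip{\xi(Y)}{\dot\psi(Y)v+(U+\Lambda[v])\zeta(Y)}\Big].
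\]
The next lemma is the cancellation described in the Introduction.

\begin{lemma}\label{L2}
Under {\rm(C1)--(C3)}, $\widehat M$ is invertible with probability tending to one, and
\begin{align}
T_n&=W_n+\frac1n\sum_ih_{ii}+\mathcal L_n+O_P(\nu_n),\label{Texp}\\
\widehat\tau&=\frac1n\sum_ih_{ii}+\mathcal L_n+O_P(\nu_n).\label{tauexp}
\end{align}
If \eqref{Lind} also holds, then $n^{-2}\sum_{i,j}(\widehat h_{ij}-h_{ij})^2=O_P(\nu_n^2)$.
\end{lemma}

\begin{proof}
\emph{The statistic.} We have $\widehat x_k^\circ=\bar\delta_k+e_k^\circ$ and $\Gamma_k(\widehat x_k)=\Gamma_k^0+\dot\Gamma_k[v_k]+O(|e_k|+|v_k|^2)$. Therefore
\[
\frac{T_n}n=\ip{\bar\delta}{\Gamma^0\bar\delta}+\ip{\bar\delta}{\dot\Gamma[v]\bar\delta}+2\ip{\Gamma^0\bar\delta}{e^\circ}+O\Big(\sum_kw_k(|v_k|^4+|e_k|^2)\Big).
\]
By \eqref{fix} and \eqref{adj}, $\ip{\Gamma^0\bar\delta}{e^\circ}=\ip{\bar\xi}{\cN(\widehat x)}$. By \eqref{Nb},
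\[
\cN_k(\widehat x_k)=U_kv_k+\tfrac12\Lambda_k[v_k]v_k+O\big(a_k^2|v_k|+a_k|e_k|+|e_k|^2\big).
\]
As $|\bar\xi_k|\le1$, this remainder multiplied by $|\bar\xi_k|$ is at most $C\{a_k^2(|v_k|^2+|\bar\xi_k|^2)+|e_k|^2\}$. So \eqref{sums} gives
\[
T_n=\frac1n\sum_{i,j}h_{ij}+n\ip{\bar\delta}{\dot\Gamma[v]\bar\delta}+2n\ip{\bar\xi}{Uv}+n\ip{\bar\xi}{\Lambda[v]v}+O_P(p_*/n).
\]
In coordinates, each of the three cubic terms is a bounded number of sums of the form in Lemma \ref{L1}. The triples $(\kappa_1,\kappa_2,\kappa_3)$ are entries of $(\delta,\delta,\dot\Gamma[\zeta])$, $(\xi,\zeta,\dot\psi-E\dot\psi)$ and $(\xi,\zeta,\Lambda[\zeta])$, respectively. In the first case the term containing $\bar\kappa_2$ is negligible by \eqref{lin}. Up to $O_P(\nu_n)$, the three cubic terms thus equal
\[
E'\ip\delta{\dot\Gamma[v]\delta},\qquad 2E'\ip\xi{U\zeta+\dot\psi v},\qquad 2E'\ip\xi{\Lambda[v]\zeta},
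\]
where we used $E\xi=0$ and $\Lambda[\zeta]v=\Lambda[v]\zeta$. This proves \eqref{Texp}.

\emph{The influence values.} Call a family of arrays $b^1,\dots,b^n$ \emph{small} if $n^{-1}\sum_i\|b^i\|^2=O_P(p_*/n)$. The average over $i$ of the inner product of two small families is $O_P(p_*/n)$. By \eqref{sums} and $z_k\le C$,
\[
\sum_kw_k(a_k+|e_k|)^2z_k^2=O_P(p_*/n).
\]
So multiplying $\zeta^i$, $\delta^i$ or $\xi^i$ by matrices of size $O(a_k+|e_k|)$ produces a small family. This applies to $\widehat U_k=\dot\cN_k(\widehat x_k)$ and to $\widehat\Gamma_k-\Gamma_k^0$, where $\widehat\Gamma_k=\Gamma_k(\widehat x_k^\flat)$. The family $\psi(\widehat x,Y_i)-\psi(0,Y_i)$ is also small, since its mean squared norm is at most $C\|\widehat x\|^2$. Hence
\[
b^i:=\psi(\widehat x,Y_i)-\psi(0,Y_i)+\widehat U\zeta^i
\]
is small.

By \eqref{Rid}, $M^{-1}\widehat Mx=x-R\widehat Ux$. With probability tending to one $R\widehat U$ has norm at most $1/2$, so $\widehat M$ is invertible. The difference $\omega^i=\widehat\zeta^{\,i}-\zeta^i$ satisfies
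\begin{equation}\label{om}
\omega^i=R(b^i+\widehat U\omega^i).
\end{equation}
Thus $\|\omega^i\|\le C\|b^i\|$, and $\omega^i$ is small.

\emph{The trace.} Since $A(\widetilde\theta)=\sum_kw_kB_k^T\widehat\Gamma_kB_k$,
\begin{equation}\label{hhat}
\widehat h_{ij}=\ip{\delta^i+\omega^{i\circ}}{\widehat\Gamma(\delta^j+\omega^{j\circ})}.
\end{equation}
By \eqref{om} and \eqref{adj}, $\ip{\Gamma^0\delta^i}{\omega^{i\circ}}=\ip{\xi^i}{b^i}+\ip{\widehat U^T\xi^i}{\omega^i}$. Discarding inner products of two small families, we find
\[
\widehat\tau=\frac1n\sum_i\big\{\ip{\delta^i}{\widehat\Gamma\delta^i}+2\ip{\xi^i}{b^i}\big\}+O_P(p_*/n).
\]
Now substitute
\begin{gather*}
\widehat\Gamma_k=\Gamma_k^0+\dot\Gamma_k[v_k^\flat]+O(|e_k|+a_k^2),\qquad \widehat U_k=U_k+\Lambda_k[v_k]+O(|e_k|+a_k^2),\\
\psi_k(\widehat x_k,Y_i)-\psi_k(0,Y_i)=\dot\psi_k(Y_i)v_k+O\big(\Psi_k(Y_i)(|e_k|+|v_k|^2)\big).
\end{gather*}
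The remainders contribute at most $C\sum_kw_k(|e_k|z_k+a_k^2z_k^2+|v_k|^2)$. This is $O_P(p_*/n)$ by \eqref{sums} and Cauchy--Schwarz. Hence
\[
\widehat\tau=\frac1n\sum_i\Big\{h_{ii}+\ip{\delta^i}{\dot\Gamma[v^\flat]\delta^i}+2\ip{\xi^i}{\dot\psi(Y_i)v+(U+\Lambda[v])\zeta^i}\Big\}+O_P(p_*/n).
\]
Apart from $h_{ii}$, this average consists of a bounded number of sums $\sum_kw_k\bar f_k\bar\kappa_k$. Here $\bar\kappa_k$ is a centred average, namely an entry of $\dot\Gamma_k[v_k^\flat]$, $v_k$ or $U_k+\Lambda_k[v_k]$. The function $f_k$ is the product of the other two entries, and $\|f_k\|_2\|\kappa_k\|_2\le Cs_k^2$. Replacing $\bar f_k$ by $Ef_k$ therefore costs $O(p_*/n)$ in $L^1$. The result is $\mathcal L_n$ with $v^\flat$ in place of $v$ in its first term. Since $v_k-v_k^\flat=(\bar\delta_k,0,0)$ and $E|\delta_k|^2\le Cs_k$, the difference is $O_P(\nu_n)$ by \eqref{lin}. This proves \eqref{tauexp}.

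\emph{The matrix $(\widehat h_{ij})$.} The largest eigenvalue $\mu_n$ of $(h_{ij}/n)$ satisfies
\[
\mu_n\le\max_i\frac{h_{ii}}n+\Big(\frac1{n^2}\sum_{i\ne j}h_{ij}^2\Big)^{1/2}=O_P(\sigma),
\]
by \eqref{Lind} and $Eh_{12}^2=\sigma^2$. It is also the largest eigenvalue of $n^{-1}\sum_iX(Y_i)X(Y_i)^T$. So $n^{-1}\sum_i\ip{\delta^i}b^2\le C\mu_n\|b\|^2$ simultaneously for all arrays $b$. The family $\widetilde\omega^j=(\widehat\Gamma-\Gamma^0)\delta^j+\widehat\Gamma\omega^{j\circ}$ is small, and by \eqref{hhat},
\[
\widehat h_{ij}-h_{ij}=\ip{\Gamma^0\omega^{i\circ}}{\delta^j}+\ip{\delta^i}{\widetilde\omega^j}+\ip{\omega^{i\circ}}{\widetilde\omega^j}.
\]
The mean square over $i$ and $j$ is therefore $O_P(\sigma p_*/n+p_*^2/n^2)$.
\end{proof}

\subsection{Proofs of Theorems \ref{Th2} and \ref{Th3}}\label{ApD}

We need an invariance principle of a known type (Rotar', 1979; Xu et al., 2019; Wang and Xu, 2022). We prove the version used here by Lindeberg's method.

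\begin{lemma}\label{L3}
For each $n$ let $X_1,\dots,X_n$ be independent, identically distributed, centred vectors with covariance $\Sigma$. Suppose that $\tr\Sigma^2\le2$ and $E|X_1|^21\{|X_1|^2>\eta n\}\to0$ for every $\eta>0$. Let $V$ be symmetric with operator norm at most one, and let $\widetilde X$ be centred normal with covariance $\Sigma$. Then the characteristic functions of $n^{-1}\sum_{i\ne j}X_i^TVX_j$ and of $\widetilde X^TV\widetilde X-\tr(V\Sigma)$ differ by $o(1)$ at each point.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $X_i'$ be $X_i1\{|X_i|^2\le\eta n\}$ minus its mean, and let $X_i''=X_i-X_i'$. Then $|X_i'|^2\le4\eta n$, $\Sigma':=\mathrm{Var}\,X_i'\preceq\Sigma$, and $E|X_i''|^2\to0$. By orthogonality, replacing every $X_i$ by $X_i'$ changes the quadratic form by a variable with second moment at most $CE|X_1''|^2$. The same holds for independent centred normal pairs $(\widetilde X_i,\widetilde X_i')$ with the covariance of $(X_i,X_i')$.

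Now replace $X_i'$ by $\widetilde X_i'$, one index at a time. At step $i$ the form is a term not involving the $i$th vector $x$, plus $2n^{-1}x^TVS_i$, where $S_i=\sum_{j<i}\widetilde X_j'+\sum_{j>i}X_j'$. Put $\kappa(x)=x^TV\Sigma'Vx$. For $x=X_i'$ or $x=\widetilde X_i'$, and any $j\ne i$, we have $E\kappa(x)\le2$ and
\[
E(x^TVS_i)^2\le2n,\qquad E(x^TVS_i)^4\le3n^2E\kappa(x)^2+nE(x^TVX_j')^4 .
\]
For $x=X_i'$, both $\kappa(x)$ and $|x^TVX_j'|$ are at most $C\eta n$, so the fourth moment is at most $C\eta n^3$. For $x=\widetilde X_i'$, we have $E\kappa(x)^2\le12$ and $E(x^TVX_j')^4=3E\kappa(X_j')^2\le Cn$, so the fourth moment is at most $Cn^2$. By Cauchy--Schwarz, $E|x^TVS_i|^3\le Cn^2(\eta+1/n)^{1/2}$ in both cases. The two vectors have the same first two moments. Hence the $n$ steps together change the characteristic function at $t$ by at most $C|t|^3(\eta+1/n)^{1/2}$.

Finally, with $\widetilde X=n^{-1/2}\sum_i\widetilde X_i$,
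\[
\frac1n\sum_{i\ne j}\widetilde X_i^TV\widetilde X_j=\widetilde X^TV\widetilde X-\frac1n\sum_i\widetilde X_i^TV\widetilde X_i .
\]
The last average has mean $\tr(V\Sigma)$ and variance at most $4/n$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}]
The variables $\sigma^{-1}\sum_j\beta_j(Z_j^2-1)$ have variance $2$. Their characteristic functions have modulus
\[
\prod_j(1+4t^2\beta_j^2/\sigma^2)^{-1/4}\le(1+4t^2)^{-1/4}.
\]
So they are tight and all their weak limits are continuous. It suffices to argue along a subsequence on which they converge to a continuous distribution function $\Phi$.

Since $p_*=o(n\sigma)$, we have $\nu_n=o(\sigma)$. Lemma \ref{L2} gives $T_n-\widehat\tau=W_n+o_P(\sigma)$. Lemma \ref{L3}, with $X_i=\sigma^{-1/2}X(Y_i)$ and $V=I$, shows that $W_n/\sigma$ converges in law to $\Phi$. P\'olya's theorem gives \eqref{main}.

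For \eqref{boot} we use the device of Hoeffding (1952). Computing the variance given the data and using the last part of Lemma \ref{L2},
\[
T_n^*-\widehat\tau=\frac1n\sum_{i\ne j}\varepsilon_i\varepsilon_jh_{ij}+o_P(\sigma).
\]
Let $T_n^{**}$ be built from a second, independent set of signs $\varepsilon_i'$. Apply Lemma \ref{L3} to $\sigma^{-1/2}(\varepsilon_iX(Y_i),\varepsilon_i'X(Y_i))$, whose two halves are uncorrelated, with $V=\diag(t_1I,t_2I)$ and $|t_1|,|t_2|\le1$. It follows that $(T_n^*-\widehat\tau,T_n^{**}-\widehat\tau)/\sigma$ converges to a pair of independent variables with law $\Phi$. So the first two moments of $\Pr^*(T_n^*-\widehat\tau\le\sigma t)$ tend to $\Phi(t)$ and $\Phi(t)^2$. This gives convergence in probability for each $t$, and it is uniform because $\Phi$ is continuous. Thus \eqref{boot} holds. Consequently
\[
{\Pr}^*(T_n^*\ge T_n)=1-\Phi\big((T_n-\widehat\tau)/\sigma\big)+o_P(1),
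\]
which is asymptotically uniform on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
By \eqref{hmom} and $r_*\le2p_*$, the hypothesis implies $p_*=o(n\sigma)$ and $Eh(Y,Y)^2\le Cr_*^2=o(n\sigma^2)$. Hence \eqref{Lind} and \eqref{main} hold, and $n^{-1}\sum_ih_{ii}=\tau+o_P(\sigma)$. From the definition of $\mathcal L_n$ and \eqref{var},
\[
E|\mathcal L_n|\le\frac C{\sqrt n}\sum_kw_ks_k\big(\|\delta_k\|_2+\|\xi_k\|_2\big)\le C\Big(\frac{p_*\tau}n\Big)^{1/2}=o(\sigma).
\]
So \eqref{tauexp} gives $\widehat\tau=\tau+o_P(\sigma)$. The result follows from \eqref{main} and the continuity of the subsequential limits $\Phi$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop}}\label{ApE}

Here constants may also depend on $\phi$ and the $C_c$. Let $\eta_k=|B_k(\widehat\theta-\widetilde\theta)|^2$ and $\eta=\sum_{k\le K}\eta_k$. Since $\sigma\le\tau$, the hypothesis gives $\tau=o(n)$ and $p_*=o(n\tau)$. By \eqref{var} and Theorem \ref{Th1},
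\[
\eta\le C(\|\bar\delta\|^2+\|e\|^2)=O_P(\tau/n)=o_P(1).
\]
Hold the estimators fixed and take expectations under the density $\CL(\widetilde\theta,\cdot)$. The ratios $S_k=f_k(B_k\widehat\theta,\cdot)/f_k(B_k\widetilde\theta,\cdot)$ are independent with mean one. Put $\Pi_k=S_1\cdots S_k$ and $\Pi_0=1$. For each real $c$ we have $ES_k^c=1+O(\eta_k)$, and so $E\Pi_k^c=1+O(\eta)$. Expanding the square gives
\[
E(S_k-1)^2S_k^c=O(\eta_k),\qquad E(\Pi_k-1)^2\Pi_k^c=O(\eta).
\]
Subtract from $\phi(ab)$ its first-order Taylor polynomial in $a$ at $1$, and then do the same in $b$ to the result. What remains is bounded by $C(a-1)^2(b-1)^2(a^c+a^{-c})(b^c+b^{-c})$ for some $c$. Take $a=\Pi_{k-1}$ and $b=S_k$. The terms linear in $a-1$ or in $b-1$ have mean zero, so
\[
|E\phi(\Pi_k)-E\phi(\Pi_{k-1})-E\phi(S_k)|\le C\eta\,\eta_k .
\]
Summing over $k$ gives $|T_{\phi,n}-T_n|\le Cn\eta^2=O_P(\tau^2/n)=o_P(\sigma)$. An error of this size does not affect the proofs in Section \ref{ApD}. \qed

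\subsection{Proof of Corollary \ref{Cor}}\label{ApF}

Each restriction uses the matrix $B_{ab}$ of its own pair. Thus $\Omega\preceq2\sum_{a<b}B_{ab}^TB_{ab}$, and $H,A\succeq\Omega/(2L)$. Given $\lambda\neq0$, let $\vartheta$ have the entries of $\lambda$ in the places of the restricted $\rho_{ab}$, and zeros elsewhere. Then
\[
\lambda^TG^TH^{-1}G\lambda\ge\frac{(\lambda^TG^T\vartheta)^2}{\vartheta^TH\vartheta}\ge\frac{|\lambda|^2}C .
\]
This proves (C2).

To prove \eqref{stab}, let $|b|_\infty\le1$ and $x=Rb=(\theta,\theta',\lambda)$. By \eqref{Rn}, which uses only (C2), $\|x\|^2\le Cm^2$. We bound $(\theta',\lambda)$; the argument for $\theta$ is the same with no restricted pairs. Denote the coordinates of $\theta'$ by $\alpha_a$ and $\rho_{ab}$. Each $\alpha_a$ occurs in $m-1$ components, so $\sum_a|\alpha_a|^2\le Cm$ and $\sum_a|\alpha_a|\le Cm$.

By the definition of $R$, the vector $H\theta'-G\lambda$ has entries $O(m)$ in the places $\alpha_a$ and $O(1)$ in the places $\rho_{ab}$, and $G^T\theta'$ has entries $O(1)$. For an unrestricted pair we solve the $\rho_{ab}$ equation. For a restricted pair we solve the constraint equation first and then the $\rho_{ab}$ equation. This gives
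\begin{equation}\label{rho}
\rho_{ab}=c_{ab}^T\alpha_a+c_{ba}^T\alpha_b+O(1),\qquad \lambda_{ab}=O(1+|\alpha_a|+|\alpha_b|),
\end{equation}
with $|c_{ab}|\le C$, and with $c_{ab}=\partial\varrho_{ab}/\partial\alpha_a$ for restricted pairs.

Fix $a$. Let $\vartheta$ now have the entry $\alpha_a$ in the $a$th marginal place, the entries $c_{ab}^T\alpha_a$ in the places $\rho_{ab}$, $b\ne a$, and zeros elsewhere. Then $G^T\vartheta=0$, so $\vartheta^TH\theta'\le Cm|\alpha_a|$. On the other hand $|B_{ab}(\theta'-\vartheta)|\le C(1+|\alpha_b|)$, and so
\[
\vartheta^TH\theta'\ge\frac{m-1}L|\alpha_a|^2-C|\alpha_a|\sum_{b\ne a}(1+|\alpha_b|).
\]
Hence $|\alpha_a|\le C$, and \eqref{rho} completes the proof of \eqref{stab}.

Viewed as a matrix acting on arrays, $R$ therefore has bounded absolute row sums. It is symmetric, so its absolute column sums are bounded too. We have $\zeta=R\psi(0,Y)$ and $\xi=R(\Gamma^0\delta,-\Gamma^0\delta,0)$. Minkowski's inequality gives $s_k\le C$, which is (C3), and $p_*\le Cp$.

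Next, $\Delta=-H^{-1}GQ^Tu$. So $(\Delta,0,0)=Rb$ for the array whose only nonzero blocks are $b_{K+j}=(-(Q^Tu)_j\nabla\gamma_j,0,0)$, and these have bounded $q$-norms. The column sums give $\sum_k\|B_k\Delta\|_q\le Cr$. Each term is bounded, so $r_*\le Cr$.

Finally, $G^T\Delta=G^TH^{-1}u$. Therefore
\[
r/L\le E|G^T\Delta|^2\le CE\|\delta\|^2\le C\tau\le C\sqrt r\,\sigma .
\]
The remaining assertions follow from Theorem \ref{Th1} and Remark \ref{RemL}. \qed

\end{document}
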